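# Equilibrium Selection and a Large-Budget Rank-Order Law for Arad-Rubinstein Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Colonel Blotto games have many equilibria because payoffs depend only on marginal distributions. This paper selects one joint distribution and describes its shape. Budgets are equal, battlefields are treated symmetrically, and a tie may destroy any share of the prize. We attach small i.i.d. payoff shocks to the bid sizes. If the shocks vanish slowly, fictitious play with a common history converges almost surely to a single equilibrium, whatever the prior. Our main result is a rank-order law for that equilibrium. Let the number of battlefields be fixed, even, and at least four, and let the budget be a large multiple of it. Let the shocks be normal, or belong to a class of bounded distributions that contains the uniform. Then, among the allocations in use, one with fewer distinct bids is always more likely than one with more, by a factor that grows as a power of the budget. In particular, the equal split is the mode. The results cover both the tie-breaking rule of Arad and Rubinstein and the standard constant-sum rule.

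## 1. Preliminaries

### *1.1 Introduction*

In a Colonel Blotto game (Borel, 1921), two players divide $N$ units among $K$ battlefields, and each battlefield goes to the higher bid. Equilibrium theory says a great deal about the bid on one battlefield, which is essentially uniform between zero and twice the fair share (Roberson, 2006; Hart, 2008). It says little about the allocation as a whole, since any joint distribution with the right marginals will do. Yet allocations are what experimental subjects submit, and their frequencies are highly structured. In the experiment of Arad and Rubinstein (2012), where $N=120$, $K=6$, and ties are worthless, the most common choice was $(20,20,20,20,20,20)$. Next came allocations such as $(30,30,30,30,0,0)$.

Ewerhart and Kaźmierowski (2024) showed that every allocation with bids of at most 40 occurs in some equilibrium of that game. To obtain a sharper prediction, they simulated fictitious play on unordered allocations. The equal split came out first, and several other favorites of the subjects were ranked near the top of more than 11,000 learned strategies. Their finding raises two questions. Can learning single out one joint distribution? And why should a process with no taste for simplicity favor simple allocations? We answer both questions for fictitious play with vanishing payoff shocks, the second one for large budgets.

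### *1.2 Contribution*

Our players evaluate each bid size with a small error, which applies on every battlefield where that bid is placed. The errors are i.i.d. across bid sizes, so all allocations have the same expected error.

The first step is a selection result (Proposition 1). It holds for all $N$ and $K$, and for all tie-breaking rules between worthless ties and the constant-sum rule. Fictitious play with a common history and slowly vanishing shocks converges almost surely to one equilibrium $\sigma^*$. This equilibrium may depend on the distribution of the shocks, but not on the prior. It is also the only limit of symmetric Bayesian equilibria as the shocks vanish. In the constant-sum game, neither a common history nor symmetry between the players is needed.

The main contribution is the description of $\sigma^*$ (Propositions 2 and 3). Fix an even $K\ge4$, let $N=Km$ with $m$ large, and let the shocks be normal or belong to the bounded class of Assumption 4. We identify the support of $\sigma^*$ and prove that probabilities on the support are ordered by the *number of distinct bids*. The equal split comes first, then all allocations with two distinct bids, then all those with three, and so on. For the bounded class, an allocation in the support with $d$ distinct bids, none equal to $m$, has probability of exact order
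$$m^{-d(1-1/K)}.$$
The exponent is the same throughout the class. If ties are inefficient, the probability of the equal split is asymptotic to $1/(2m+1)$, the most that the equilibrium marginals permit.

### *1.3 Related literature*

Hart (2008) and Dziubiński (2017) studied the equilibrium marginals of the constant-sum game. Ewerhart and Kaźmierowski (2024) introduced the class of games used here, and proposed learning as a way to choose among equilibria. Algorithms such as those of Perchet et al. (2022) and Bichler and Ghosh (2026) construct some joint distribution that is approximately an equilibrium. We know of no earlier theorem that ranks the allocations in an equilibrium selected by learning or by payoff perturbations.

Proposition 1 combines established ideas. Payoff shocks go back to Harsanyi (1973), and their use in fictitious play to Fudenberg and Kreps (1993). Shocks to the components of a combinatorial action appear in Kalai and Vempala (2005), and vanishing shocks in Benaïm and Faure (2013). We represent the shocks by a convex penalty, as do Hofbauer and Sandholm (2002) and Abernethy et al. (2014), and we write that penalty in the transport form of Galichon and Salanié (2022). Selection by a vanishing strictly convex penalty is familiar from Browder (1966).

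Our games are stable in the sense of Hofbauer and Sandholm (2009). For unperturbed fictitious play in such settings, see Hadikhanloo et al. (2021), Hough (2026), and Harks (2026). Heymann (2026) shows that worthless ties restore convergence in symmetric first-price auctions. Results of this kind do not describe how play is spread over allocations with the same aggregate marginals. The proof of the rank-order law relies instead on probabilistic combinatorics.

### *1.4 Overview of the paper*

Section 2 sets up the model. Section 3 states the selection result, and Section 4 the rank-order law. Section 5 treats many battlefields and lists the cases left open. Section 6 concludes. The longer proofs are in the Appendix.

## 2. The model

### *2.1 Setup and notation*

Each of two players has $N\geq1$ indivisible units for $K\ge2$ battlefields. On each battlefield, the higher bid earns 1, the lower bid earns 0, and tied bids earn $\alpha/2$ each. Call this game $\mathcal B_\alpha(N,K)$. The standard game has $\alpha=1$, and the Arad-Rubinstein game is $\mathcal B_0(120,6)$.

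We use the Colonel Lotto form of the game, as did the simulation described above. An *allocation* $s$ is a multiset of $K$ nonnegative integers with sum $N$, and its bids are assigned to the battlefields in uniformly random order. Let $S$ be the set of allocations. Write $\phi_t(s)$ for the number of times that bid $t$ occurs in $s$, and $d(s)$ for the number of distinct bids in $s$. The payoff of $s$ against $s'$ is $\langle\phi(s),M\phi(s')\rangle$, where
$$M_{tu}=\frac1K\Big(\mathbf 1_{t>u}+\frac\alpha2\,\mathbf 1_{t=u}\Big),\qquad t,u\in\{0,\dots,N\}.$$
Every equilibrium of this form, with the random order included, is an equilibrium of $\mathcal B_\alpha(N,K)$.

The *histogram* of a mixed strategy $\sigma$ is $\sum_s\sigma(s)\phi(s)$. Histograms fill the polytope $P=\operatorname{conv}\phi(S)$. Since the coordinates of a histogram sum to $K$,
$$\langle x-y,M(x-y)\rangle=-\frac{1-\alpha}{2K}\,|x-y|^2\qquad(x,y\in P).\tag{1}$$
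The symmetric equilibrium strategies are those whose histogram lies in
$$P^*=\{x\in P:\langle y-x,Mx\rangle\le0\text{ for all }y\in P\}.$$

An allocation is *extreme* if $\phi(s)$ is a vertex of $P$. (For vertices of partition polytopes, see Shlyk, 2005.) It is *isolated* if no other allocation can be formed from its bid sizes. Isolated allocations are extreme, and every allocation with $d(s)\le2$ is isolated.

**Example 1.** In the Arad-Rubinstein game, $(31,31,31,23,2,2)$ is isolated. The allocation $(30,30,20,20,10,10)$ is not extreme. It has the same histogram as the lottery that yields $(30,30,30,10,10,10)$ with probability $2/3$ and the equal split otherwise.

### *2.2 Shocks and learning*

A player who draws the shock vector $\xi=(\xi_0,\dots,\xi_N)$ perceives a cost proportional to $\xi_t$ for each use of bid $t$. In the *perturbed game* with noise level $\delta>0$, the players draw their shocks privately and independently, and $\delta\langle\phi(s),\xi\rangle$ is subtracted from the payoff of $s$.

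*Perturbed fictitious play* starts from a prior $U_0\in\mathbb R^{N+1}$ and has a parameter $a\in(\frac12,1)$. In round $T$, a player draws a fresh shock vector $\xi^T$ and responds to the common history:
$$s_T\in\arg\max_{s\in S}\,\langle\phi(s),\,U_{T-1}-T^a\xi^T\rangle,\qquad U_T=U_{T-1}+M\phi(s_T).$$
Relative to average past payoffs, the noise level is about $T^{a-1}$, which tends to zero.

### *2.3 Assumptions*

The selection result needs two assumptions.

**Assumption 1.** $\alpha\in[0,1]$.

**Assumption 2.** The shocks $\xi_t$ are i.i.d., with a finite mean and a density $f$ of bounded variation.

The rank-order law needs two more.

**Assumption 3.** $K\ge4$ is even, and $m=N/K$ is an integer.

**Assumption 4.** One of the following holds.

- **(B)** The shocks lie in $[0,1]$, and for some $\gamma\ge1$, the ratio $f(u)/u^{\gamma-1}$ has a finite positive limit as $u\downarrow0$.
- **(G)** The shocks are normal.

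Case (B) contains the uniform distribution and all beta distributions with both parameters at least one. Under Assumption 3, we write $\bar s=(m,\dots,m)$ for the equal split.

## 3. Equilibrium selection

### *3.1 The selected equilibrium*

**Proposition 1.** *Under Assumptions 1 and 2, there is a symmetric equilibrium strategy $\sigma^*$, supported on extreme allocations, with the following properties.*

*(i) For every prior and every $a\in(\frac12,1)$, the empirical distribution of $s_1,\dots,s_T$ converges almost surely to $\sigma^*$.*

*(ii) The perturbed game has symmetric Bayesian equilibria. As $\delta\to0$, the distributions over allocations that they induce converge to $\sigma^*$.*

*(iii) If $\alpha=1$, then (ii) holds for all Bayesian equilibria. Moreover, (i) holds for each of two players who have their own priors and shocks, share the parameter $a$, and respond to each other's past play.*

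**Proof.** See the Appendix. ∎

### *3.2 Discussion*

The proof identifies $\sigma^*$. Consider all ways of choosing an allocation as a function of $\xi$ that produce an equilibrium histogram. Exactly one of them minimizes the expected cost $\langle\phi(s),\xi\rangle$, and $\sigma^*$ is its law. Hence $\sigma^*$ is unaffected by the location and scale of the shocks. We write $x^*$ for its histogram.

Under Assumption 3 and for $\alpha<1$, the histogram $x^*$ is uniform on $\{0,\dots,2m\}$, by Lemma A.2. All inefficient tie-breaking rules then select the same equilibrium.

## 4. The shape of the selected equilibrium

### *4.1 The rank-order law*

The following is our main result. The number of battlefields and the distribution of the shocks are held fixed as $m$ grows.

**Proposition 2 (Rank-order law).** *Under Assumptions 1 to 4, statements (i) and (ii) hold for all sufficiently large $m$, and (iii) holds in the limit.*

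*(i) The support of $\sigma^*$ consists exactly of the extreme allocations with no bid above $2m$.*

*(ii) If $s$ and $s'$ lie in the support and $d(s)<d(s')$, then*
$$\sigma^*(s)\ \ge\ m^{1/(2K)}\,\sigma^*(s').$$
*In particular, the equal split is the unique mode.*

*(iii) $K\sigma^*(\bar s)/x^*_m\to1$ as $m\to\infty$. That is, nearly all bids of size $m$ come from the equal split. If $\alpha<1$, then $(2m+1)\,\sigma^*(\bar s)\to1$.*

**Proof.** See the Appendix. ∎

For bounded shocks we can be more precise.

**Proposition 3.** *Under Assumptions 1 to 3 and 4(B), there are constants $c,C>0$ such that, for all sufficiently large $m$ and every $s$ in the support of $\sigma^*$ that does not contain the bid $m$,*
$$c\,m^{-d(s)(1-1/K)}\ \le\ \sigma^*(s)\ \le\ C\,m^{-d(s)(1-1/K)}.$$
*For allocations in the support that contain the bid $m$, the same holds with the lower bound divided by $m^{1/K}$.*

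**Proof.** See the Appendix. ∎

### *4.2 Discussion*

Here is the intuition for the exponent. Call a bid attractive if its shock lies in the lowest fraction $\rho$ of the distribution. About $m^{K-1}$ allocations meet the budget, and most have $K$ distinct bids. A player can therefore expect to find an allocation made of attractive bids once $\rho^Km^{K-1}\approx1$, that is, at $\rho=m^{-(1-1/K)}$. A given allocation is competitive when all its bids are attractive, which has probability $\rho^{d(s)}$. Repeating a number saves one lucky draw.

This reasoning ignores equilibrium. Payoffs must adjust, on the scale of the shocks, until every bid has its equilibrium frequency, and the adjustment could undo the ordering. For one allocation it does change the order of magnitude. The reasoning gives the equal split a probability of order $\rho$, whereas the marginals allow only order $1/m$. The main work in the proof is to show that the adjustment is large at the fair share and uniformly under control at every other bid.

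The law ranks individual allocations, and simple allocations are few. In case (B), those with $d(s)<K$ have a total probability of only $O(m^{-1/K})$.

### *4.3 Illustration*

In the Arad-Rubinstein game, 48 allocations have two distinct bids and no bid above 40. Of these, 20 have multiplicities $(3,3)$, 20 have $(4,2)$, and 8 have $(5,1)$. The extreme allocations in that range with three distinct bids include 180 with multiplicities $(2,2,2)$ and 172 with $(4,1,1)$. The ordering of Proposition 2 would thus assign rank 1 to $d=1$, ranks 2 to 49 to $d=2$, and a band from rank 50 to beyond rank 400 to $d=3$.

The table compares these bands with all ranks reported by Ewerhart and Kaźmierowski (2024, Section 6).

| Allocation | $d$ | Rank under the law | Simulated rank |
|---|---|---|---|
| (20, 20, 20, 20, 20, 20) | 1 | 1 | 1 |
| (24, 24, 24, 24, 24, 0) | 2 | 2–49 | 8 |
| (40, 40, 40, 0, 0, 0) | 2 | 2–49 | 12 |
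| (30, 30, 30, 30, 0, 0) | 2 | 2–49 | 19 |
| (21, 21, 21, 21, 21, 15) | 2 | 2–49 | 30 |
| (31, 31, 31, 23, 2, 2) | 3 | 50 to beyond 400 | 272 |
| (120, 0, 0, 0, 0, 0) | 2 | unused | unranked |

Every reported rank lies in its band. The table is an illustration rather than a consequence of Proposition 2. The simulation had no shocks, and we have not shown that $m=20$ is large enough.

## 5. Extensions

### *5.1 Many battlefields*

The equal split also approaches its largest possible probability when $m$ is fixed and $K$ grows. Here, Assumption 4 is not needed.

**Proposition 4.** *Under Assumptions 1 to 3, if $\alpha<1$, then*
$$\frac1{2m+1}-\frac{2m-1}{K}\ \le\ \sigma^*(\bar s)\ \le\ \frac1{2m+1}.$$

**Proof.** Let $s\ne\bar s$ lie in the support. The nonzero deviations of its bids from $m$ lie in $[-m,m]$ and sum to zero. List them so that the next term is positive exactly when the current partial sum is at most zero. All partial sums then lie in $\{-m+1,\dots,m\}$. Hence some nonempty block of at most $2m$ terms sums to zero.

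Suppose that $s$ contains the bid $m$ at least $2m$ times. We can then replace the block by bids of size $m$, or replace equally many bids of size $m$ by a second copy of the block. The two resulting histograms have midpoint $\phi(s)$, which is impossible because $s$ is extreme. So $\phi_m(s)\le2m-1$. The claim now follows from $x_m^*=K/(2m+1)$. ∎

### *5.2 Cases left open*

We have not proved the rank-order law for odd $K$, for budgets not divisible by $K$, or for shocks outside Assumption 4. For $\alpha<1$, our learning result requires a common history. The argument also depends on shocks being attached to bid sizes. It says nothing about shocks drawn separately for each battlefield or each allocation, or about fictitious play without shocks.

## 6. Conclusion

Indifference among joint distributions in the Colonel Blotto game does not survive small errors in the evaluation of bid sizes. Such errors select one equilibrium, and perturbed fictitious play finds it. Under our assumptions and for large budgets, that equilibrium ranks allocations by how few different numbers they contain. So the prominence of the equal split and of two-level allocations in a frequency table is not, by itself, evidence against equilibrium play.

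## A. Appendix

### *A.1 Proof of Proposition 1*

A *rule* is a measurable map from shock vectors to lotteries over $S$. It induces a law on $S$, a histogram, and a *cost* $\mathbb E\langle\phi(s),\xi\rangle$. For $x\in P$, let $J(x)$ be the least cost of a rule with histogram $x$. The function $J$ is bounded.

**Lemma A.1.** *For every $x\in P$, exactly one rule, up to null sets, attains $J(x)$. It is deterministic and uses only extreme allocations. Its law $\sigma^x$ is continuous in $x$, and $J$ is continuous and strictly convex.*

**Proof.** The rules form a convex and weak\* sequentially compact subset of $L^\infty$, on which law, histogram, and cost are linear and continuous. Hence the minimum is attained and $J$ is convex.

Let $F$ be the face of $P$ that has $x$ in its relative interior, and let $u$ be a subgradient of $J|_F$ at $x$. A rule has its histogram in $F$ if and only if it uses only allocations with $\phi(s)\in F$. An optimal rule for $x$ minimizes $\mathbb E\langle\phi(s),\xi-u\rangle$ among such rules. It therefore minimizes $\langle\phi(s),\xi-u\rangle$ over $\phi(s)\in F$ for almost every $\xi$. As $\xi$ has a density, this minimizer is almost surely unique, and hence a vertex. Strict convexity follows, since a proper mixture of two different deterministic rules is not deterministic and so cannot be optimal.

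Finally, let $x_j\to x$. Since $P$ is a polytope, $x_j=(1-\epsilon_j)x+\epsilon_jy_j$ with $y_j\in P$ and $\epsilon_j\to0$. Hence $\limsup J(x_j)\le J(x)$. Every weak\* limit point of the optimal rules for $x_j$ thus has histogram $x$ and cost at most $J(x)$, so it is the optimal rule for $x$. Therefore costs and laws converge. ∎

For $\eta\ge0$, define
$$G_\eta(u)=\mathbb E\max_s\langle\phi(s),u-\eta\xi\rangle=\max_{y\in P}\{\langle y,u\rangle-\eta J(y)\}.$$
For $\eta>0$, let $p(u,\eta)$ be the histogram of the rule that maximizes $\langle\phi(s),u-\eta\xi\rangle$. This rule is optimal for its histogram. Moreover, $p(u,\eta)$ is both the maximizer on the right and the gradient of $G_\eta$ at $u$. Since $f$ has bounded variation, translating $\xi$ by $v$ changes its law by $O(|v|)$ in total variation. So $p(\cdot,\eta)$ has Lipschitz constant $O(1/\eta)$.

By (1), $\langle y-x,My\rangle\le\langle y-x,Mx\rangle$ on $P$. This gives one inclusion in
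$$P^*=\{x\in P:\langle y-x,My\rangle\le0\text{ for all }y\in P\}.\tag{A.1}$$
The other follows by letting $y$ tend to $x$ along a segment. Thus $P^*$ is convex and compact, and it is nonempty by Nash's theorem. Let $x^*$ be the unique minimizer of $J$ on $P^*$, and put $\sigma^*=\sigma^{x^*}$.

*Part (i).* Let $p_T=p(U_{T-1},T^a)$ and $\omega_T=T^a-(T-1)^a$. Given the past, $s_T$ has law $\sigma^{p_T}$. The properties of $G$ yield
$$G_{T^a}(U_{T-1})\le G_{(T-1)^a}(U_{T-1})-\omega_TJ(p_T),$$
$$G_{T^a}(U_T)\le G_{T^a}(U_{T-1})+\langle p_T,M\phi(s_T)\rangle+O(T^{-a}).$$
Sum over rounds and use $G_{T^a}(U_T)\ge\langle y,U_T\rangle-T^aJ(y)$. For every $y\in P$,
$$\sum_{\tau\le T}\langle y-p_\tau,M\phi(s_\tau)\rangle+\sum_{\tau\le T}\omega_\tau\big(J(p_\tau)-J(y)\big)\le O(T^{1-a}).$$
A martingale with bounded increments is almost surely $o(T^a)$, because $a>\frac12$. We may therefore replace $\phi(s_\tau)$ by $p_\tau$ at that cost. Applying (1), we obtain almost surely, for all $y\in P$,
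$$\sum_{\tau\le T}\langle y-p_\tau,My\rangle+\sum_{\tau\le T}\omega_\tau\big(J(p_\tau)-J(y)\big)\le o(T^a).\tag{A.2}$$

Fix such a path. Let $\nu_T$ be the probability measure on $P$ that puts weight $\omega_\tau/T^a$ on $p_\tau$ for $\tau\le T$. Let $\nu$ be a limit point of these measures, with mean $\bar p$.

By (A.2), the first sum there is at most $R\sum_{\tau\le T}\omega_\tau$ for all $T$, with a constant $R$ that depends on the path. The weights $\omega_\tau$ decrease to zero, so summation by parts gives
$$\sum_{\tau\le T}\omega_\tau\langle y-p_\tau,My\rangle\le R\sum_{\tau\le T}\omega_\tau^2=o(T^a).$$
Hence $\bar p\in P^*$ by (A.1).

For $y=x^*$, the first sum in (A.2) is nonnegative. Thus $\int J\,d\nu\le J(x^*)\le J(\bar p)$. By strict convexity, $\nu$ is the point mass at $\bar p$, and $\bar p=x^*$. Since $\omega_\tau/T^a\ge a/T$ for $\tau\le T$, it follows that $\frac1T\sum_{\tau\le T}|p_\tau-x^*|\to0$. Lemma A.1 gives $\frac1T\sum_{\tau\le T}\sigma^{p_\tau}\to\sigma^*$, and the strong law for martingales proves (i).

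*Part (ii).* Symmetric Bayesian equilibria correspond to fixed points $x=p(Mx,\delta)$, which exist by Brouwer's theorem. The induced law is $\sigma^x$. At a fixed point,
$$\langle y-x,Mx\rangle\le\delta\,(J(y)-J(x))\qquad(y\in P).$$
So all limit points as $\delta\to0$ lie in $P^*$. For $y=x^*$, the left side is nonnegative by (A.1), whence $J(x)\le J(x^*)$. Therefore $x\to x^*$ and $\sigma^x\to\sigma^*$.

*Part (iii).* The preceding arguments apply to any finite set of vectors $\phi(s)$ and any matrix for which the left side of (1) is nonpositive. Apply them to the pairs $(\phi(s^A),\phi(s^B))$ and the matrix $\begin{pmatrix}0&M\\M&0\end{pmatrix}$. For $\alpha=1$, its quadratic form vanishes on differences. The equilibrium set is $P^*\times P^*$, because the game is symmetric and constant-sum. The least cost at $(x,y)$ is $J(x)+J(y)$, since each player's part of a joint rule can be averaged over the other player's shocks. The selected law is thus $\sigma^*\otimes\sigma^*$. ∎

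### *A.2 Preparations for Propositions 2 and 3*

Assumptions 1 to 3 are now in force. If $\alpha<1$, the bids $0,\dots,2m$ form a single *class*. If $\alpha=1$, they form two classes, the odd bids and the even bids. The next lemma is largely known (Hart, 2008; Dziubiński, 2017; Ewerhart and Kaźmierowski, 2024). We include a proof for completeness.

**Lemma A.2.** *$P^*$ consists of the histograms that vanish above $2m$ and are constant on each class.*

**Proof.** For such an $x$, the function $t\mapsto(Mx)_t$ is affine on $\{0,\dots,2m\}$ and lies weakly below that affine function beyond $2m$. Hence $x\in P^*$. The uniform histogram $x^u$ is of this kind. It is obtained by mixing the *paired* allocations, which have $K/2$ bids $t$ and $K/2$ bids $2m-t$.

Two points $x,y\in P^*$ satisfy $\langle x-y,M(x-y)\rangle\ge0$. For $\alpha<1$, they coincide by (1).

Let $\alpha=1$ and $x\in P^*$. By interchangeability, $x$ and $x^u$ are best responses to each other. Against $x^u$, bids above $2m$ lie strictly below the affine function, so $x$ vanishes there. Next, every allocation with bids at most $2m$ occurs in a strategy with histogram $x^u$: give it and its mirror image a small equal weight, and fill up with paired allocations. All such allocations are therefore best responses to $x$. For $0<t<2m$, compare
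$$(t-1,\,t+1,\,2m-t,\,2m-t,\,m,\dots,m)\quad\text{and}\quad(t,\,t,\,2m-t,\,2m-t,\,m,\dots,m).$$
It follows that $Mx$ is affine on $\{0,\dots,2m\}$. Its increments are $(x_t+x_{t+1})/(2K)$, so $x$ has period two there. ∎

**Conventions.** From now on, subtract $m$ from every bid and keep only bids in $I=\{-m,\dots,m\}$. Allocations then have sum zero, and $\bar s=(0,\dots,0)$. Let $D(s)$ be the set of bids in $s$. For a vector $y$, write $y(s)=\langle\phi(s),y\rangle$. Put $n=2m+1$ and $L=\log m$.

Throughout, $m$ is large. Positive constants $c,C$ may change from line to line. Unless indicated, they depend only on $K$ and $f$. All estimates are uniform over bids and allocations. A quantity is *negligible* if it decays faster than every power of $m$.

**An auxiliary problem.** Let $\zeta$ be a rescaled version of $\xi$. For $\theta\in\mathbb R^I$, give bid $t$ the price $w_t=\theta_t+\zeta_t$. The allocation with the least price $w(s)$ *wins*. Let $X$ be its price, $\sigma$ its law, and $p$ its histogram. The function $\Phi(\theta)=\mathbb EX$ is concave and continuously differentiable, with gradient $p$.

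Given $0<B\le B_0$, choose $\theta$ to maximize $\Phi$ subject to having sum zero on each class and to the bounds
$$-B\le\theta_t\le B\quad(t\ne0),\qquad -B\le\theta_0\le B_0.$$
By concavity and symmetry, we may take $\theta_t=\theta_{-t}$. Clearly $\mathbb EX\ge\Phi(0)$. The first-order conditions provide numbers $\lambda_t$, constant on each class, such that
$$p_t\le\lambda_t\ \text{ unless }\theta_t\text{ is at its upper bound},\qquad p_t\ge\lambda_t\ \text{ unless }\theta_t=-B.\tag{A.3}$$

**Lemma A.3.** *If none of the bounds is attained, then $\sigma=\sigma^*$ and $p=x^*$.*

**Proof.** By (A.3) and Lemma A.2, $p\in P^*$. Any rule with histogram $x\in P^*$ uses only bids in $I$ and has $\langle\theta,x\rangle=0$. Its expected price is therefore its rescaled cost. The winning rule minimizes the expected price, so it has the least cost among all rules with histogram in $P^*$. Now apply Lemma A.1. ∎

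We will show that no bound is attained, and estimate $\sigma$ along the way. Two classical inequalities are needed.

- *Harris's inequality* (Harris, 1960). Increasing events of independent random variables are positively correlated.
- *Janson's inequality* (Alon and Spencer, 2016, Theorem 8.1.1). Let the points of a finite set be marked independently, and let $\mathcal F$ be a family of subsets. Let $\mu$ be the expected number of fully marked members. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting, fully marked members. Then no member is fully marked with probability at most $\exp(-\mu+\Delta/2)$.

Call $s$ *locally cheapest* if it is strictly cheaper than every other allocation with bids in $D(s)$.

**Lemma A.4.** *There is $c_0\in(0,\frac12]$, depending only on $K$, for which the following hold. In (b) and (c), $Z$ is any set of at most $c_0m$ bids.*

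*(a) For $1\le r\le j\le K$, at most $Cm^{r-1}$ tuples in $I^j$ have a given sum and exactly $r$ distinct entries. Hence, for $d\ge2$, at most $Cm^{d-2}$ allocations with $d$ distinct bids contain a given bid.*

*(b) If $2\le r\le K$ and $v$ is an integer with $|v|\le(r-1)m$, at least $cm^{r-1}$ $r$-subsets of $I\setminus Z$ have sum $v$.*

*(c) For $t\ne0$, at least $cm^{K-2}$ isolated allocations consist of $t$ and $K-1$ further distinct bids outside $Z$.*

*(d) Let $0\le q_t=q_{-t}\le\bar q$ and $|D|\le K$. Summing over the $K$-subsets $H$ of $I\setminus D$ with sum zero,*
$$\sum_H\prod_{t\in H}q_t\ \ge\ \frac cm\Big(\sum_tq_t\Big)^K-Cm^{K-2}\bar q^K.$$

*(e) Let $\mathcal F$ be a family of $r$-subsets of $I$ with a common sum, where $2\le r\le K$. Mark the bids independently, with probabilities $q_t\le m^{-1+1/r}L^{O(1)}$. Then no member is fully marked with probability at most $2\exp(-\sum_{H\in\mathcal F}\prod_{t\in H}q_t)$.*

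*(f) For extreme $s$, there is $y\in[0,C]^{D(s)}$ with the following property. If $v\in\mathbb R$, $\delta>0$, and $w_t\in v+\delta\,[y_t,y_t+1]$ for all $t\in D(s)$, then $s$ is locally cheapest.*

**Proof.** (a) Given the pattern of equal entries, any $r-1$ of the values determine the last. For the second claim, delete all copies of the given bid.

(b) Choose $r-1$ entries within $m/r^2$ of $v/r$. The remaining entry is within $m/r$ of $v/r$, so all entries lie in $I$. Discard the $O(m^{r-2})$ choices with a repeated entry and the $O(|Z|m^{r-2})$ choices that meet $Z$.

(c) By (b), there are $cm^{K-2}$ choices of distinct $t_2,\dots,t_K\notin Z$ with sum $-t$. Only $O(m^{K-3})$ of them contain $t$. If the resulting allocation is not isolated, then $j_1t+\sum_{k\ge2}j_kt_k=0$ for some nonnegative integer vector $j\ne(1,\dots,1)$ with sum $K$. Here $j_2,\dots,j_K$ are not all equal, since that would force $j=(K,0,\dots,0)$ and $t=0$. The relation is thus independent of the budget equation, and it excludes only $O(m^{K-3})$ choices.

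(d) The $(K/2)$-fold convolution $h$ of $q$ is even and is supported on at most $Km+1$ points. By Cauchy-Schwarz, the sum over all ordered $K$-tuples with sum zero equals
$$\sum_vh(v)h(-v)=\sum_vh(v)^2\ge\frac{(\sum_tq_t)^K}{Km+1}.$$
Only $O(m^{K-2})$ of these tuples have a repeated entry or meet $D$.

(e) There are $O(m^{2r-i-2})$ pairs of members with exactly $i$ common points, where $1\le i<r$. They contribute at most $m^{-i/r}L^{O(1)}$ to $\Delta$. So $\Delta\to0$, and Janson's inequality applies.

(f) Since $\phi(s)$ is a vertex, some $y$ satisfies $y(s')>y(s)+K$ for all other allocations $s'$ with bids in $D(s)$. This implies the stated property. Adding a constant makes $y$ nonnegative. The bound $C$ is uniform because, up to relabeling of bids, only finitely many configurations of multiplicity vectors occur for given $K$. ∎

### *A.3 Proof of Proposition 3, and of Proposition 2 in case (B)*

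Let $\rho=m^{-1+1/K}$ and $\zeta=\rho^{-1/\gamma}\xi$. Then $0\le\zeta_t\le m$. The density of $\zeta_t$ at $z$ is at most $C\rho z^{\gamma-1}$ for all $z>0$, and at least $c\rho z^{\gamma-1}$ for $0<z\le L^2$. In particular, every unit interval in $[0,L^2]$ has probability at least $c\rho$.

Take $B_0=L$, and let $B$ be a large constant that is fixed in Step 5. *The constants below do not depend on $B$. Only the required size of $m$ does.*

For $|D|\le K$, let $X_D$ be the least price of an allocation that avoids $D$. Then $X\le X_D\le2Km$, and $X_D$ is independent of the shocks in $D$.

*Step 1: $\theta$ is bounded on average.* Put $A(v)=\frac1n\sum_t(v-\theta_t)_+$. For $v\le L$, mark $t$ if $w_t\le v$. The marking probabilities $q_t$ are even in $t$ and at most $C\rho L^\gamma$. By Jensen's inequality, $\sum_tq_t\ge c\rho nA(v)^\gamma$. Since $\rho^Km^{K-1}=1$, Lemma A.4(d,e) gives
$$\Pr(X_D>Kv)\le3\exp\big(-cA(v)^{\gamma K}\big)\qquad(v\le L).\tag{A.4}$$
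As $\theta$ has mean zero, $A(v)\ge v$. Consequently,
$$\Pr(X_D>KL)\text{ is negligible},\qquad\mathbb E\big[e^{X_D};\,X_D\le KL\big]\le C.\tag{A.5}$$

In particular, $\mathbb EX_+\le C$. Since $\mathbb EX\ge\Phi(0)\ge0$, also $\mathbb EX_-\le C$. Markov's inequality yields a constant $C_1$ with
$$\Pr(X>-KC_1)\ge\tfrac12.\tag{A.6}$$
Comparing with (A.4) shows that $A(-C_1)\le C$. Hence
$$\frac1n\sum_t|\theta_t|=2A(0)\le2A(-C_1)+2C_1\le C.$$

Call $t$ *typical* if $t\ne0$ and $|\theta_t|\le C_2$. Choose the constant $C_2$ so that at most $c_0m$ bids are not typical, and require $B>C_2$. Each class contains at least $m/2$ typical bids, and $p_t=\lambda_t$ at all of them. Since $\sum_tp_t=K$,
$$\lambda_t\le2K/m\quad\text{for all }t.\tag{A.7}$$

*Step 2: a sufficient condition for winning.* Fix $s$ and let $D=D(s)$. Let $O$ be the event that every allocation with bids both inside and outside $D$ has an outside bid with $\zeta_t>L^2$. Such an allocation has $r\le K-1$ distinct outside bids, and there are boundedly many possibilities for its inside part. By Lemma A.4(a),
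$$1-\Pr(O)\le C\sum_{r=1}^{K-1}m^{r-1}(\rho L^{2\gamma})^r\le Cm^{-1/K}L^{2\gamma K}\le\tfrac12 .$$
On $O$, all these allocations have price above $L^2-KB>KL$. Both $O$ and $\{X_D>v\}$ are increasing events of the shocks outside $D$. Harris's inequality gives the following.

> **(W)** Given the shocks in $D$, if $s$ is locally cheapest and $w(s)\le v\le KL$, then $s$ wins with conditional probability at least $\frac12\Pr(X_D>v)$.

*Step 3: $\theta$ is bounded below.* Suppose that $t\ne0$ and $\theta_t=-K(C_1+C_2+z)$ with $z>0$. Take the isolated allocations of Lemma A.4(c) whose other bids are typical. Each has price at most $-KC_1$ if its $K$ shocks are at most $z$. By (W) and (A.6),
$$p_t\ge cm^{K-2}(\rho z^\gamma)^K=cz^{\gamma K}/m.$$
But $p_t\le2K/m$ by (A.3) and (A.7). So $z\le C$.

Similarly, $\theta_0\le-C_1-1$ would give $\sigma(\bar s)\ge c\rho$, contrary to $p_0\le2K/m$. Thus $\theta_t\ge-C_3$ for all $t$, with a constant $C_3$.

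*Step 4: lower bounds on probabilities.* Fix $v$. By Step 3, $\Pr(w(s)\le v)\le C(v)\rho^{d(s)}$ for every $s$. Also,
$$\sum_s\rho^{d(s)}\le C\sum_{d=1}^Km^{d-1}\rho^d\le C.$$
By Harris's inequality, $\Pr(X>v)\ge\prod_s\Pr(w(s)>v)\ge c(v)$.

Now let $s$ be extreme, with $\theta_t\le R$ on $D(s)$ for a fixed $R$. Take $y$ from Lemma A.4(f). With probability at least $c\rho^{d(s)}$, we have $w_t\in R+[y_t,y_t+1]$ for all $t\in D(s)$. Then $s$ is locally cheapest and $w(s)\le K(R+C)$. By (W),
$$\sigma(s)\ge c(R)\,\rho^{d(s)}.\tag{A.8}$$
For typical $t$, sum (A.8) over the allocations of Lemma A.4(c) whose other bids are typical. This gives $p_t\ge c/m$. Hence $\lambda_t\ge c/m$ on every class.

*Step 5: upper bounds.* If $s$ wins, then $\zeta_t\le X_D-\theta(s)$ for all $t\in D=D(s)$. By independence and (A.5),
$$\sigma(s)\le C\rho^{d(s)}\,\mathbb E\big(X_D-\theta(s)\big)_+^{\gamma d(s)}\le C\rho^{d(s)}\big(e^{-\theta(s)}+1/m\big).\tag{A.9}$$
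By Step 3, $\theta(s)\ge\theta_t-C$ for each $t\in D(s)$. Moreover, $m^{d-2}\rho^d\le1/m$ for $d\le K$. Lemma A.4(a) therefore yields
$$\sum_{s\ne\bar s}\sigma(s)\phi_t(s)\le\frac Cm\big(e^{-\theta_t}+1/m\big).\tag{A.10}$$

If $\theta_t>0$, then $p_t\ge\lambda_t\ge c/m$. For $t\ne0$, the left side of (A.10) is $p_t$, so $\theta_t\le C_4$ for a constant $C_4$. If $\theta_0=L$, then (A.9) and (A.10) would give $p_0=o(1/m)$. So $\theta_0<L$.

Now fix $B>\max\{C_2,C_3,C_4\}$. No bound is attained, and Lemma A.3 shows that $\sigma=\sigma^*$. Inequality (A.9) is the upper bound in Proposition 3. Inequality (A.8), with $R=C_4$, is the lower bound for allocations that avoid the fair share.

*Step 6: the fair share.* We now have $c/m\le p_0\le2K/m$. If $\theta_0$ stayed bounded along a subsequence, (A.8) would give $\sigma(\bar s)\ge c\rho$ there, which is impossible. Hence $\theta_0\to\infty$. By (A.10),
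$$K\sigma(\bar s)=(1-o(1))\,p_0,$$
which is Proposition 2(iii).

Let $s\ne\bar s$ be extreme with $0\in D=D(s)$, and take $y$ from Lemma A.4(f). Condition on a value $w_0\in[\theta_0,L]$, and require
$$w_t\in w_0-y_0+[y_t,y_t+1]\qquad(t\in D\setminus\{0\}).$$
Because $\theta_0\to\infty$ while the other $\theta_t$ are bounded, each requirement places $\zeta_t$ in a unit interval inside $[0,L^2]$. Together they have probability at least $c\rho^{d(s)-1}$. When they hold, $s$ is locally cheapest, so that $w(s)<w(\bar s)=Kw_0$. Apply (W) and integrate over $w_0$:
$$\sigma(s)\ge c\rho^{d(s)-1}\Pr\big(w_0\le L,\ X_D>Kw_0\big)\ge c\rho^{d(s)-1}\big(\sigma(\bar s)-\Pr(X>KL)\big)\ge\frac{c\rho^{d(s)-1}}m .$$
The final bound also holds for $s=\bar s$. Since $\rho^{d-1}/m=\rho^dm^{-1/K}$, this completes the proof of Proposition 3.

Every extreme allocation with bids in $I$ thus has positive probability. No other allocation does, by Proposition 1 and Lemma A.2. This is Proposition 2(i). Finally, $d(s)<d(s')$ implies $\sigma(s)/\sigma(s')\ge c/(m\rho^2)=cm^{1-2/K}$, which gives Proposition 2(ii). ∎

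### *A.4 Proof of Proposition 2 in case (G)*

Normalize the shocks so that $\zeta_t=-z_t$, with $z_t$ centered normal of variance $1/(2L)$. Then $z_t$ has density $\sqrt{L/\pi}\;m^{-z^2}$, and
$$\Pr(\langle h,z\rangle\ge v)\le m^{-v^2/|h|^2}\qquad(v\ge0,\ h\neq0).\tag{A.11}$$
Put $b_r=\sqrt{1-1/r}$ and $b=b_K$. Take $B=(b-b_{K-1})/3$ and $B_0=1$. We begin with two facts.

> **(F1)** Fix $\delta>0$ and $1\le j\le K$. With probability $1-o(1)$, every $j$-tuple of bids with a given sum has total $z$-value at most $j(b_j+\delta)$.

Indeed, (A.11), Lemma A.4(a), and a union bound show that two things hold with probability $1-o(1)$. First, all $z_t$ are at most $1+\delta$. Second, in each such tuple, the $r$ distinct entries have total $z$-value at most $r(b_r+\delta)$. The whole tuple then has value at most $j-r(1-b_r)+j\delta$. Since $r(1-b_r)=1/(1+b_r)$ decreases in $r$, this is at most $j(b_j+\delta)$.

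> **(F2)** Let $2\le r\le K$, and consider at least $cm^{r-1}$ $r$-subsets of $I$ with a common sum, for any fixed $c>0$. Except with negligible probability, one of them has $z_t\ge b_r-o(1)$ at all its points.

To see this, mark $t$ if $z_t$ exceeds its upper quantile of level $m^{-1+1/r}L$. That quantile is $b_r-o(1)$. Lemma A.4(e) bounds the probability of failure by $2\exp(-cL^r)$.

*Step 1: $\theta$ is small on average.* For any $\theta$, the winning price is a $K$-Lipschitz function of $z$. By the Gaussian Poincaré inequality, its variance is at most $K^2/(2L)$, which tends to zero. Hence (F1) gives $\Phi(0)\ge-Kb-o(1)$. Since $\mathbb EX\ge\Phi(0)$,
$$\Pr\big(X>-K(b+\delta)\big)\to1\qquad\text{for every }\delta>0.\tag{A.12}$$

Suppose that, for some $\delta>0$ and infinitely many $m$, at least $\delta m$ bids have $\theta_t\le-2\delta$. This set of bids is symmetric. By Lemma A.4(d), it has at least $c(\delta)m^{K-1}$ $K$-subsets with sum zero. Then (F2) contradicts (A.12).

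Since $\theta\ge-B$ and $\theta$ has mean zero, it follows that $\frac1n\sum_t|\theta_t|\to0$. So there are $\epsilon_m\to0$ such that all but $o(m)$ bids are *typical*, now meaning $t\ne0$ and $|\theta_t|\le\epsilon_m$. As in (A.7), $\lambda_t\le2K/m$.

*Step 2: lower bounds.* Let $s$ be extreme and $D=D(s)$, and fix a small $\delta>0$. By Lemma A.4(f), we can make $s$ locally cheapest by confining each $w_t$, $t\in D$, to an interval of length $\delta$ inside $[-b-C\delta,\,-b-\delta]$. This has probability at least $\prod_{t\in D}m^{-(b+\theta_t+C\delta)^2}$, and it gives $w(s)\le-K(b+\delta)$.

With probability $1-o(1)$, the shocks outside $D$ then let $s$ win. Allocations that avoid $D$ are dearer by (A.12), because $X_D\ge X$. Consider next an allocation with $j\in\{1,\dots,K-1\}$ bids outside $D$, counted with multiplicity. Apply (F1), with tolerance $B$, to each of the boundedly many possible sums of its outside part. That part has price at least $-j(b_{K-1}+2B)=-j(b-B)$. The total price is at least $-Kb+B-KC\delta$, which exceeds $-Kb$ for small $\delta$.

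Since $\delta$ can be arbitrarily small,
$$\sigma(s)\ge m^{-\sum_{t\in D(s)}(b+\theta_t)^2-o(1)}.\tag{A.13}$$
For $t\ne0$, sum (A.13) over the allocations of Lemma A.4(c) whose other bids are typical. Using $Kb^2=K-1$,
$$p_t\ge m^{-1+b^2-(b+\theta_t)^2-o(1)}.$$
At typical bids, this shows that $\lambda_t=m^{-1+o(1)}$ on every class. Together with (A.3), it also shows that $\theta_t\ge-o(1)$ for all $t\ne0$.

At $t=0$, either $\theta_0=1$ or $p_0\le2K/m$. In the latter case, apply (A.13) to $\bar s$. Either way, $\theta_0\ge1-b-o(1)$.

*Step 3: upper bounds.* Let $s\ne\bar s$, with $D=D(s)$ and $d=d(s)$. The set $D$ contains bids of both signs, so its sum is at most $(d-1)m$ in absolute value. By Lemma A.4(b) and (F2), except with negligible probability, some set of $d$ typical bids has the same sum and price at most $-db_d+o(1)$.

That set can replace one copy of each bid in $D$. So if $s$ wins, then $\sum_{t\in D}z_t\ge db_d+\sum_{t\in D}\theta_t-o(1)$. Now use (A.11), together with $db_d^2=d-1$, $2b_d\ge1$, and $\theta\ge-o(1)$. We obtain
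$$\sigma(s)\le m^{-(d-1)-\theta_t+o(1)}\qquad(t\in D).\tag{A.14}$$

In the same way, (F2) with $r=K$ shows that $X\le-Kb+o(1)$ except with negligible probability. Hence, for every $s$, including $\bar s$,
$$\sigma(s)\le m^{-(Kb+\theta(s))^2/|\phi(s)|^2+o(1)}.\tag{A.15}$$

*Step 4: conclusion.* By (A.14) and Lemma A.4(a), allocations other than $\bar s$ contribute at most $m^{-1-\theta_t+o(1)}$ to $p_t$. If $\theta_t>0$, then $p_t\ge\lambda_t=m^{-1+o(1)}$. For $t\ne0$, this proves $\theta_t=o(1)$.

For $t=0$, we know that $\theta_0\ge1-b-o(1)$, so the same comparison gives $K\sigma(\bar s)=(1-o(1))p_0$. Then (A.15) for $\bar s$ forces $(b+\theta_0)^2\le1+o(1)$. Thus $\theta_0=1-b+o(1)$. No bound is attained, and $\sigma=\sigma^*$ by Lemma A.3. This proves part (iii).

For every extreme allocation with $d$ distinct bids, (A.13) now gives
$$\sigma(s)\ge m^{-1-(d-1)b^2-o(1)}=m^{-d+(d-1)/K-o(1)}.$$
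This proves part (i).

For part (ii), let $d(s')>d$. By (A.14), $\sigma(s')\le m^{-(d(s')-1)+o(1)}$. The ratio $\sigma(s)/\sigma(s')$ is therefore at least $m^{1/K-o(1)}$, unless $d=1$ and $d(s')=2$. In that case $|\phi(s')|^2\le(K-1)^2+1$, and for $K\ge4$,
$$\frac{K^2b^2}{|\phi(s')|^2}\ge\frac{K(K-1)}{(K-1)^2+1}\ge1+\frac1{K+1}.$$
By (A.15), the ratio is then at least $m^{1/(K+1)-o(1)}$. In all cases, it exceeds $m^{1/(2K)}$ for large $m$. ∎
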